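# A Weight-on-Bit Criterion for Directional Stability of Boreholes Drilled with Any Number of Stabilizers

Claude

*Autonomous unpublished manuscript*

**Abstract**: In directional drilling, the complementarity problem for the stabilizer forces has one solution at every depth, yet the borehole may ripple or spiral. We prove stability under the condition $\eta\Pi\ge1$, where $\eta$ is the lateral steering resistance and $\Pi$ the scaled weight on bit. The assembly is a uniform linear beam with any number of stabilizers, the last one centered, and the bit transmits no moment. Suppose that the first stabilizer has no clearance and that no span is shorter than the first. Then, in the plane, the difference in inclination of any two boreholes drilled with the same steering input tends exponentially to a constant, whatever the other clearances. Under constant steering every borehole tends to an arc of the same curvature, also if the bit has a small angular resistance. The first conclusion can fail, at any weight on bit, when the first stabilizer has clearance. For arbitrary spacing and clearances, every contact state is linearly stable, and here the constant $1$ cannot be replaced by $3/4$.

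## 1. INTRODUCTION

For a matrix $\boldsymbol M$ and a vector $\boldsymbol q$, the linear complementarity problem (LCP) asks for $\boldsymbol z$ with

$$\boldsymbol z\ge\boldsymbol 0,\qquad \boldsymbol q+\boldsymbol M\boldsymbol z\ge\boldsymbol 0,\qquad \boldsymbol z^T(\boldsymbol q+\boldsymbol M\boldsymbol z)=0.\tag{1.1}$$

In the drilling model of Shakib, Detournay and van de Wouw [1], an LCP determines which stabilizers touch the borehole wall. Xu et al. [2] proved that it has exactly one solution for any number of stabilizers. That settles the problem at a fixed depth. However, $\boldsymbol q$ depends on the hole already drilled, and the solution steers the bit. This delayed feedback can sustain oscillations, called rippling in the plane and spiraling in space. Predicting them is a main purpose of the model.

Delay models of this feedback were developed by Downton [3] and Perneder [4]. Marck et al. [5,6] showed that spiraling is controlled by a dimensionless group $\eta\Pi$, computed its critical value for particular assemblies, and found that saturation of the bit tilt limits the oscillation. Shakib et al. [1] added clearances, analyzed the local stability of steady solutions, and simulated limit cycles. We know of no earlier stability criterion valid for all stabilizer layouts, and no global convergence theorem for a model with clearances.

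This paper gives both. Let $W$ be the active weight on bit, $EI$ the bending stiffness, and $\ell_1$ the distance from the bit to the first stabilizer. The criterion is

$$\eta\Pi\ge1,\qquad \Pi=\frac{W\ell_1^2}{3EI}.\tag{1.2}$$

We use the uniform-beam model of Section 2. Unless stated otherwise, it is planar and the bit transmits no moment.

1. Under (1.2) and a spacing condition, two boreholes drilled with the same input eventually differ in shape by at most a constant times the clearance of the *first* stabilizer (Theorem 6, the main result). The other clearances do not enter. If the first clearance is zero and the steering is constant, all rippling dies out. This remains true for a small angular steering resistance (Corollary 1).
2. Under (1.2), every contact state of every assembly is linearly stable, and the best constant in this statement lies between $3/4$ and $1$. At any weight on bit, tilt saturation keeps the oscillation bounded under bounded steering (Theorem 8).
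3. The first clearance cannot be removed from the estimate in item 1, at any weight on bit (Theorem 9).
4. In space, an assembly with no lateral load and zero first clearance cannot drill a helix if $\eta\Pi\cos\varpi\ge1$, where $\varpi$ is the bit walk angle (Theorem 10).

The proofs use the classical three-moment relations and a small-gain argument. Their leading-order estimate is a form of Ciesielski's bound $3$ for the sup-norm of the orthogonal projection onto linear splines [7]. That bound gives a loop gain of exactly one at low frequency. The work is to keep the gain below one at all length scales and under changes of contact.

Section 2 states the model, Section 3 contains the proofs, and Section 4 lists what remains open.

**Remark 1**. Vectors and matrices are bold, and vector inequalities hold entrywise. The norm $\|\cdot\|$ is that of $L^1(\mathbb R)$. The oscillation, $\operatorname{osc}$, is the essential supremum minus the essential infimum. The constant $C$ may change from line to line.

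## 2. PROBLEM STATEMENT IN BOREHOLE PROPAGATION

We use the small-slope description of [1,4,6], with the lateral weight taken as constant, in units with $\ell_1=EI=1$. The borehole axis has lateral position $y(\xi)$ at drilled length $\xi$. The stabilizers lie at distances

$$1=s_1<s_2<\dots<s_n=L,\qquad n\ge2,$$

behind the bit and have clearances $g_i\ge0$, with $g_n=0$. A stabilizer is *full gauge* if $g_i=0$ and *undergauge* otherwise.

The beam carries a distributed weight $w$ and a piecewise continuous steering force $\Gamma(\xi)$ at a fixed point $\Lambda\in(0,L)$. At depth $\xi$, its deflection $u(s)$ and the contact forces $f_i$ satisfy

$$u''''=-w+\Gamma\delta_\Lambda+\sum_{i<n}f_i\delta_{s_i},\tag{2.1}$$

$$u(0)=y(\xi),\quad u''(0)=m,\quad u(L)=y(\xi-L),\quad u''(L)=0,\tag{2.2}$$

where $m$ is the moment at the bit. The offsets $d_i=u(s_i)-y(\xi-s_i)$ obey

$$|d_i|\le g_i,\qquad f_i>0\Rightarrow d_i=-g_i,\qquad f_i<0\Rightarrow d_i=g_i.\tag{2.3}$$

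Equations (2.1) and (2.2) give $\boldsymbol d=\boldsymbol K\boldsymbol f+\tilde{\boldsymbol q}$ with $\boldsymbol K$ symmetric positive definite. Splitting $\boldsymbol f$ into lower and upper forces turns (2.3) into the LCP of [2], with

$$\boldsymbol M=\begin{bmatrix}\boldsymbol K&-\boldsymbol K\\-\boldsymbol K&\boldsymbol K\end{bmatrix},\qquad \boldsymbol q=\begin{bmatrix}\tilde{\boldsymbol q}+\boldsymbol g\\-\tilde{\boldsymbol q}+\boldsymbol g\end{bmatrix}.$$

The net force $\boldsymbol f$ is unique even if some $g_i$ vanish, since it minimizes the strictly convex function $\frac12\boldsymbol f^T\boldsymbol K\boldsymbol f+\tilde{\boldsymbol q}^T\boldsymbol f+\sum g_i|f_i|$.

The bit has inclination $\theta=-u'(0)$ and receives the side force $-u'''(0)$. It advances according to

$$y'(\xi)=\theta-\operatorname{sat}\big(\kappa u'''(0)\big),\qquad m=-\mu\frac{d\theta}{d\xi},\qquad \kappa=\frac1{3\eta\Pi}.\tag{2.4}$$

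Here $\operatorname{sat}$ truncates the bit tilt to $[-\psi^*,\psi^*]$, where $0<\psi^*\le\infty$. The number $\mu\ge0$ is the scaled angular steering resistance, so $\mu=0$ is a moment-free bit. Condition (1.2) reads $\kappa\le1/3$.

A *borehole* is a solution with $C^1$ initial data on $[-L,0]$, and with $\theta(0)$ given if $\mu>0$. Adding an affine function to $y$ gives another borehole. We therefore compare the shapes of two boreholes $y,\bar y$ by

$$\Omega(\xi)=\operatorname*{osc}_{[\xi-L,\xi]}(y'-\bar y').$$

Only Section 3.2 needs the following condition.

**Assumption 1**. Either (a) $s_{i+1}-s_i\ge1$ for all $i$, or (b) $s_2\ge7$.

Case (b) describes a near-bit stabilizer. It allows arbitrarily dense contact points from $s_2$ onward, which can represent the collar touching the wall.

## 3. PROOF OF DIRECTIONAL STABILITY

### *3.1 Supporting definitions and theorems.*

*Theorem 1* (Chapters 1 and 7 in [8]). Consider a scalar linear equation $z'(\xi)=\sum_i\beta_iz(\xi-t_i)$ with finitely many delays $t_i\ge0$. Suppose that $\lambda-\sum_i\beta_ie^{-\lambda t_i}$ has a double zero at $0$ and no other zero with $\operatorname{Re}\lambda\ge0$. Then each solution is an affine function plus a remainder. The remainder and its derivative decay at a fixed exponential rate, with a factor proportional to the sup-norm of the initial data. The fundamental solution has the same decomposition.

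We call such an equation *directionally stable*.

*Definition 1.* A *contact set* $A$ is a set of stabilizer positions containing all full-gauge ones. Its knots are $0=t_0<t_1<\dots<t_N=L$, where $A=\{t_1,\dots,t_N\}$. For data $\varphi$, let $u_A[\varphi,m]$ be the cubic spline that interpolates $\varphi$ at the knots and has second derivative $m$ at $0$ and zero at $L$. Its spans and chord inclinations are

$$h_j=t_j-t_{j-1},\qquad a_j=\frac{\varphi(t_{j-1})-\varphi(t_j)}{h_j}.$$

*Theorem 2.* Let $u,\bar u$ solve (2.1)–(2.3) with the same $w,\Gamma$, with moments $m,\bar m$, and with data $\varphi(s),\bar\varphi(s)$ in place of $y(\xi-s)$. Then $u-\bar u$ is a convex combination of the splines $u_A[\varphi-\bar\varphi,m-\bar m]$.

*Proof:*

Join the two sets of data by a segment with parameter $\tau\in[0,1]$. Declare each undergauge stabilizer to be floating, on the lower wall, or on the upper wall. For each such pattern, the equalities determine a deflection that is affine in $\tau$, and the inequalities hold on a closed interval, possibly empty. These finitely many intervals cover $[0,1]$. By uniqueness, the solution is continuous and piecewise affine. On each piece its derivative is $u_A[\varphi-\bar\varphi,m-\bar m]$, where $A$ is the set of stabilizers that do not float. Integrate over $\tau$. □

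*Theorem 3.* For a contact set, put $\rho_N=X_N=0$ and define backward in $j$

$$\rho_j=\frac{h_j}{2h_j+6c_{j+1}},\qquad X_j=\rho_j(a_j-\sigma_{j+1})\qquad(j<N),$$

$$c_j=\frac{h_j(2-\rho_j)}6,\qquad \sigma_j=a_j+X_j\qquad(j\le N).\tag{3.1}$$

Then $0<\rho_j<\frac12$ and $6\rho_jc_{j+1}=h_j(1-2\rho_j)$ for $j<N$. Moreover,

$$-u_A'(0)=a_1+X_1+c_1m,\qquad u_A'''(0)=\frac{6X_1}{h_1^2}-\frac{(1+\rho_1)m}{h_1},\tag{3.2}$$

$$|X_1|\le\max_ja_j-\min_ja_j\quad\text{for real data}.\tag{3.3}$$

*Proof:*

The statements on $\rho_j$ follow from its definition. Put $m_j=u_A''(t_j)$. On span $j$,

$$-u_A'(t_{j-1})=a_j+\tfrac{h_j}6(2m_{j-1}+m_j),\qquad -u_A'(t_j)=a_j-\tfrac{h_j}6(m_{j-1}+2m_j).$$

We claim that $-u_A'(t_{j-1})=\sigma_j+c_jm_{j-1}$. This holds for $j=N$ because $m_N=0$. If it holds for $j+1$, the second relation gives $m_j=6X_j/h_j-\rho_jm_{j-1}$, and the first gives the claim for $j$. Taking $j=1$ proves (3.2).

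By induction, $\sigma_j$ is a combination of chords whose coefficients have sum $1$ and absolute sum at most $3$. For $X_1$ these sums are $0$ and at most $2$, which gives (3.3). □

We write $X_A[\varphi]$ for $X_1$. It vanishes on affine data.

*Remark 2.* By Theorems 2 and 3, $u'(0)$ and $u'''(0)$ are Lipschitz in the data and in $m$, and $\theta$ increases with $m$ at a rate of at least $1/4$. Hence (2.4) is a globally Lipschitz delay equation, for $y$ if $\mu=0$ and for $(y,\theta)$ if $\mu>0$. Boreholes exist for all $\xi\ge0$ and are determined by their initial data.

We will compare (2.4) with

$$z'(\xi)=z(\xi)-z(\xi-1).\tag{3.4}$$

Its characteristic function is $\lambda(1-\int_0^1e^{-\lambda s}ds)$, so it is directionally stable. Let $Z$ be its fundamental solution, with $Z=0$ for $t<0$ and $Z=e^t$ on $[0,1]$.

*Theorem 4.* Write $Z(t)=2\max(t+\frac13,0)+\zeta(t)$. Then $\zeta$ and $\zeta'$ decay exponentially, $\|\zeta\|<0.245$, and the total variation of $\zeta$ is less than $2.6$.

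*Proof:*

On $[0,1]$ we have $\zeta=e^t-2t-\frac23$, so

$$\int_0^1\zeta=\zeta(1)=e-\tfrac83<0.0517,\qquad \int_0^1t\zeta(t)\,dt=0.$$

For $t\ge1$, $\zeta$ solves (3.4). Thus $I(t)=\zeta(t)-\int_0^1\zeta(t-1+r)\,dr$ is constant, and the derivative of $\int_0^1r\zeta(t-1+r)\,dr$ is $I(t)$. Both quantities vanish at $t=1$, hence for all $t\ge1$. Therefore

$$\zeta(t)=\int_0^1\big(1-\tfrac32r\big)\zeta(t-1+r)\,dr\qquad(t\ge1).$$

The weight has modulus at most $1$ and $L^1$ norm $5/12$. This identity and its derivative give exponential decay. Integrating them over $t\ge1$ gives

$$\int_1^\infty|\zeta|\le\tfrac{12}7\int_0^1t|\zeta(t)|\,dt,\qquad \int_0^\infty|\zeta'|\le\tfrac{12}7\int_0^1|\zeta'|.$$

On $[0,0.45]$, $\zeta$ is positive. On $[0.45,1]$, $\zeta''>1.56$, so $\zeta\ge-0.053+0.78(t-\ln2)^2$. The negative part of this parabola has area below $0.0185$ and centroid $\ln2$. Hence $\int_0^1|\zeta|<0.0887$ and $\int_0^1t|\zeta|<0.0258$. Including the interval $[-\frac13,0]$,

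$$\|\zeta\|<\tfrac19+0.0887+0.0443<0.245.$$

Finally, $\int_0^1|\zeta'|=4\ln2+e-5<0.491$. Including the jump at $0$, the total variation is below $\frac23+1+\frac{12}7(0.491)<2.6$. □

### *3.2 Global convergence.*

We first show that the feedback through the stabilizers has gain below one, uniformly over contact sets. We then use this bound in the nonlinear equation.

*Theorem 5.* Under Assumption 1, let $A$ be a contact set with $t_1=1$, and put $G_A(t)=X_A[Z(t-\cdot)]$. Then

$$\|G_A\|\le q_L:=1-\frac1{100L}.$$

*Proof:*

For the data $Z(t-\cdot)$, regard $a_j$ and $\sigma_j$ as functions of $t$. Put $\tau_j=(t+\frac13-t_{j-1})/h_j$. By Theorem 4, $a_j=\hat a_j+\tilde a_j$, where $\hat a_j$ is $2\tau_j$ truncated to $[0,2]$, and

$$e_j:=\|\tilde a_j\|\le\min(0.49/h_j,\ 2.6).$$

Let $H_j(t)$ equal $2$ for $t+\frac13>t_j$ and $0$ otherwise. Put $E_j=\sigma_j-H_{j-1}$. With $\rho=\rho_j$, the recursion (3.1) becomes

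$$E_j=\big[(1+\rho)\hat a_j-H_{j-1}-\rho H_j\big]+(1+\rho)\tilde a_j-\rho E_{j+1},$$

where the last term is absent for $j=N$. The bracket equals $2((1+\rho)\tau_j-1)$ for $0<\tau_j<1$ and vanishes elsewhere. Its norm is

$$h_j\frac{1+\rho^2}{1+\rho}=h_j(1+\rho)-\frac{2\rho h_j}{1+\rho}\le h_j(1+\rho)-\tfrac43\rho h_j.$$

Set $b_j=\|E_j\|-6c_j$. For $j<N$, Theorem 3 gives $6c_j=h_j(1+\rho)+6\rho c_{j+1}$. The leading terms therefore cancel, leaving

$$b_N\le e_N,\qquad b_j\le e_j+\rho_j\big(e_j+b_{j+1}-\tfrac43h_j\big).\tag{3.5}$$

In case (a), every $h_j\ge1$. Since $0.98<4/3$, induction gives $b_j\le0.49$ for all $j$.

In case (b), induction gives $b_j\le7.8$ for all $j$. Since $h_2\ge6$, we have $e_2<0.09$, and the parenthesis in (3.5) is negative for $j=2$. Again $b_2\le0.49$.

Finally, $G_A=\rho_1[(\hat a_1-H_1)+\tilde a_1-E_2]$, where $\|\hat a_1-H_1\|=1$ and $\rho_1=1/(2+6c_2)$. Thus

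$$\|G_A\|\le\frac{1.98+6c_2}{2+6c_2}\le q_L,$$

because $2+6c_2\le2+2h_2\le2L$. □

*Theorem 6.* Let $\eta\Pi\ge1$ and let Assumption 1 hold. There are $C,\alpha>0$, depending only on $L$, such that any two boreholes with the same $w$ and $\Gamma(\cdot)$ satisfy

$$\Omega(\xi)\le C\Big(e^{-\alpha\xi}\Omega(0)+g_1+\sup_{0\le t\le\xi}e^{-\alpha(\xi-t)}|m(t)-\bar m(t)|\Big).\tag{3.6}$$

In particular, if $g_1=0$ and $\mu=0$, then $\Omega(\xi)\le Ce^{-\alpha\xi}\Omega(0)$, and $y'-\bar y'$ tends exponentially to a constant.

*Proof:*

Put $z=y-\bar y$ and $v(\xi)=z'(\xi)-z(\xi)+z(\xi-1)$.

First let $g_1=0$, so that every contact set has $h_1=1$. The difference of the two saturation terms in (2.4) is $\tilde\kappa(u-\bar u)'''(0)$ for some $\tilde\kappa\in[0,\frac13]$. By Theorem 2 and (3.2), $z'(\xi)$ is a convex combination of the numbers

$$a_1+(1-6\tilde\kappa)X_A+\big(c_1+\tilde\kappa(1+\rho_1)\big)(m-\bar m),\tag{3.7}$$

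evaluated on the data $z(\xi-\cdot)$. Here $a_1=z(\xi)-z(\xi-1)$ and $|1-6\tilde\kappa|\le1$. The coefficient of $m-\bar m$ lies in $(0,1)$.

If $g_1>0$, each deflection also solves the problem with $g_1=0$ after its datum at $s=1$ is moved by $d_1$. This changes $a_1$ by at most $2g_1$ and, by (3.3) and $h_2\ge1$, changes $X_A$ by at most $4g_1$. In all cases,

$$|v(\xi)|\le\max_{A\ni1}\big|X_A[z(\xi-\cdot)]\big|+\epsilon(\xi),\qquad \epsilon=6g_1+|m-\bar m|.\tag{3.8}$$

Let $z_0$ solve (3.4) for $\xi\ge0$ and equal $z$ on $[-L,0]$. Variation of constants gives

$$z(\xi)=z_0(\xi)+\int_0^\xi Z(\xi-t)v(t)\,dt\qquad(\xi\ge0).$$

Since $Z$ vanishes for negative arguments,

$$X_A[z(\xi-\cdot)]=X_A[z_0(\xi-\cdot)]+\int_0^\xi G_A(\xi-t)v(t)\,dt.\tag{3.9}$$

Apply Theorem 1 to $z_0$, after subtracting an affine function. The oscillation of $z_0'$ on $[\xi-L,\xi]$ is at most $Ce^{-\alpha_0\xi}\Omega(0)$, for an absolute constant $\alpha_0>0$. By (3.3), the same bound holds for the first term on the right of (3.9).

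By Theorem 4, we may decrease $\alpha_0$ so that $|\zeta'(t)|\le Ce^{-\alpha_0t}$ for $t>0$. Then (3.3) gives $|G_A(t)|\le Ce^{-\alpha_0t}$ for $t>L$. Together with Theorem 5, this yields $\alpha\in(0,\alpha_0)$ and $q'<1$, depending only on $L$, such that

$$\int_0^\infty e^{\alpha t}|G_A(t)|\,dt\le q'\quad\text{for every }A\ni1.$$

The quantity $V(\xi)=\sup_{0\le t\le\xi}e^{\alpha t}|v(t)|$ is finite, and (3.8) and (3.9) give

$$(1-q')V(\xi)\le C\Omega(0)+\sup_{0\le t\le\xi}e^{\alpha t}\epsilon(t).$$

Finally,

$$z'(\xi)=z_0'(\xi)+v(\xi)+2\int_0^\xi v+\int_0^\xi\zeta'(\xi-t)v(t)\,dt.$$

Taking the oscillation over a window of length $L$ gives $\Omega(\xi)\le Ce^{-\alpha\xi}(\Omega(0)+V(\xi))$, which proves (3.6). When $\Omega$ decays exponentially, summing it over overlapping windows shows that $z'$ converges exponentially. □

*Corollary 1.* Let $\eta\Pi\ge1$, let Assumption 1 hold, let $g_1=0$, and let $\Gamma$ be constant. There is $\mu_0>0$, depending only on the stabilizer positions, with the following property. For each $\mu\in[0,\mu_0]$ there is a curvature $k$ such that, for every borehole, $y'(\xi)-k\xi$ tends exponentially to a constant. In particular, there is no sustained rippling.

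*Proof:*

Let $\Phi(k)$ be the right side of the first equation in (2.4), for the data $ks^2/2$ and the moment $-\mu k$. The arc $\bar y=k\xi^2/2$ is a borehole if $\Phi(k)=0$.

Formula (3.9) holds for any smooth $z$. Apply it to $z=\xi^2/2$, for which $v=1/2$, and let $\xi\to\infty$. This gives $|X_A[s^2/2]|\le q_L/2$. For the same data, $a_1=-1/2$. By (3.7), every difference quotient of the continuous function $\Phi$ is at most $-(1-q_L)/2$. So $\Phi$ has exactly one zero $k$. If $\mu=0$, Theorem 6 finishes the proof.

For $\mu>0$, put $z=y-\bar y$ and $\tilde m=m+\mu k$. Then $\theta-k\xi$ is the bit inclination for the data $ks^2/2+z(\xi-s)$ and the moment $m(\xi)$. Apply Theorem 2 and (3.2) at two nearby depths and pass to the limit. Since $a_1+X_A$ vanishes on constant data, we obtain, almost everywhere,

$$-\tilde m/\mu=\frac{d\theta}{d\xi}-k=r+c\,\tilde m',\qquad \tfrac14\le c\le\tfrac13,\qquad |r|\le C_*\Omega,$$

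where $C_*$ depends only on the positions. Thus $|\tilde m|'\le-3|\tilde m|/\mu+4C_*\Omega$. For $2\alpha\mu\le3$, this gives

$$e^{\alpha\xi}|\tilde m(\xi)|\le|\tilde m(0)|+3C_*\mu\sup_{0\le t\le\xi}e^{\alpha t}\Omega(t).$$

Insert this into (3.6). If also $6CC_*\mu\le1$, then $e^{\alpha\xi}\Omega(\xi)$ is bounded. □

### *3.3 Stability for arbitrary spacing.*

Let $\mu=0$. By (3.2), the linearization in a contact set $A$, with saturation slope $\tilde\kappa\in[0,\kappa]$, is

$$z'(\xi)=a_1+\Big(1-\frac{6\tilde\kappa}{h_1^2}\Big)X_1,\tag{3.10}$$

with data $z(\xi-\cdot)$. For the data $e^{-\lambda s}/\lambda$, the chord $a_j(\lambda)$ is the mean of $e^{-\lambda s}$ over span $j$. The characteristic function of (3.10) is $\lambda D(\lambda)$, where

$$D(\lambda)=1-a_1(\lambda)-\Big(1-\frac{6\tilde\kappa}{h_1^2}\Big)X_1(\lambda).$$

*Theorem 7.* For any knots, the function $X_1(\lambda)/(1-a_1(\lambda))$, extended continuously to $0$, has modulus less than $1$ throughout $\operatorname{Re}\lambda\ge0$.

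*Proof:*

We may assume $N\ge2$, since otherwise $X_1=0$. In the closed right half-plane, $1-a_1$ has only a simple zero at $0$, where $X_1$ also vanishes. The quotient is thus analytic there, and it tends to zero at infinity. By the maximum principle and conjugation, it suffices to treat $\lambda=i\omega$ with $\omega>0$, and the limit $\omega\to0$.

Put $T_j=e^{i\omega t_{j-1}}\sigma_j$. For a given span $j$, write

$$\rho=\rho_j,\qquad x=\frac{\omega h_j}2,\qquad S=\frac{\sin x}x,\qquad P=|S-e^{ix}|.$$

Then $|\sin x|\le P\le x$, the upper bound because $P=|\int_0^1(1-e^{-2ixr})\,dr|$. The recursion (3.1) reads

$$e^{ix}T_j=S+Y,\qquad Y=\rho(S-e^{-ix}T_{j+1}),$$

with $Y=0$ for $j=N$. We prove by backward induction that

$$|1-T_j|\le3\omega c_j,\qquad |T_j|\le1.6.\tag{3.11}$$

If $j=N$, or if (3.11) holds for $j+1$, then by Theorem 3

$$|Y-\rho(S-e^{-ix})|\le(1-2\rho)x,\qquad |Y|\le\rho(|S|+1.6).\tag{3.12}$$

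Hence $|1-T_j|\le P+|Y|\le(2-\rho)x=3\omega c_j$, which is the first claim.

For the second claim, (3.12) gives

$$|T_j|\le(1+\rho)|S|+1.6\rho.\tag{3.13}$$

This suffices for $x\ge1.9$, where $|S|<0.53$.

For $x<1.9$ we have $S>0$. We use the Cusa–Huygens inequality $\cos x\ge3S-2$, which holds because $x-3\sin x/(2+\cos x)$ is nondecreasing. It gives

$$\big|\tfrac32S-\tfrac12e^{-ix}\big|^2\le\tfrac14+3S-\tfrac94S^2\le\tfrac54<1.12^2.$$

The first inequality in (3.12) now yields

$$|T_j|\le2.24\rho+(1-2\rho)(S+x).\tag{3.14}$$

On this range $S$ decreases and $S+x$ increases. The table below therefore completes the induction.

| Range of $x$ | $S\le$ | $S+x\le$ | $\rho_*$ | (3.13) for $\rho\le\rho_*$ | (3.14) for $\rho\ge\rho_*$ |
|---|---|---|---|---|---|
| $(0,1.1]$ | $1$ | $1.92$ | $0.21$ | $\le1.546$ | $\le1.584$ |
| $[1.1,1.9]$ | $0.82$ | $2.40$ | $0.32$ | $\le1.595$ | $\le1.581$ |

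Now take $j=1$, so that $|X_1|=|Y|$ and $|1-a_1|=P>0$. Suppose that $|Y|\ge P$. Then (3.12) gives

$$\rho(2x-P)\le x-P,\qquad P\le\rho(|S|+1.6).$$

Put $\nu=P/x$, so that $|S|\le\nu\le1$. Eliminating $\rho$ gives

$$P(2-\nu)\le(1-\nu)(\nu+1.6).\tag{3.15}$$

If $x\le\pi/2$, then $1-\nu\le x^2/6<0.42$. The left side of (3.15) equals $x(1-(1-\nu)^2)$ and exceeds $0.82x$. The right side is at most $2.6x^2/6<0.69x$. This is a contradiction.

If $x\ge\pi/2$, then $P^2=1+S^2-\sin(2x)/x\ge1-1/\pi$, so $P>0.82$. Then (3.15) implies $\nu^2-0.22\nu+0.04\le0$, which has no real solution.

Thus $|Y|<P$. As $\omega\to0$, $P/x\to1$, and (3.12) bounds the limit of $|Y|/P$ by $1-\rho_1<1$. □

Call a steady arc $\bar y=k\xi^2/2$ under constant steering *nondegenerate* if $|\kappa u'''(0)|\ne\psi^*$ and every undergauge stabilizer has $f_i\ne0$ or $|d_i|<g_i$.

*Theorem 8.* Let $\mu=0$, and let the positions and the clearances $g_1,\dots,g_{n-1}$ be arbitrary.

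1. If $\eta\Pi\ge1$, then (3.10) is directionally stable for every contact set. Relative to any nondegenerate steady arc, $\Omega$ decays exponentially whenever $\Omega(0)$ is small enough.
2. For $\eta\Pi=3/4$, some full-gauge assembly has a characteristic root with positive real part.
3. For any $\eta\Pi>0$, if $\psi^*<\infty$ and $\Gamma$ is bounded, every borehole satisfies
$$\limsup_{\xi\to\infty}\ \operatorname*{osc}_{[\xi-L,\xi]}y'\le C\big(\psi^*+\max_ig_i+|w|+\sup|\Gamma|\big),$$
where $C$ depends only on the positions $s_i$ and $\Lambda$.

*Proof:*

(1) Since $h_1\ge1$ and $0\le\tilde\kappa\le\frac13$, we have $|1-6\tilde\kappa/h_1^2|\le1$. By Theorem 7, the only zero of $D$ in the closed right half-plane is a simple zero at $0$. Near a nondegenerate arc, the difference $y-\bar y$ obeys (3.10) exactly as long as $\Omega$ is small. Theorem 1 shows that $\Omega$ stays small and decays.

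(2) Place the stabilizers at $1,1+h,\dots,1+(n-1)h$. For fixed $n$, $e^{\lambda}\sigma_2(\lambda)$ is an entire function $T(\lambda h)$ of $\lambda h$ alone. On equal spans, $\rho_j=1/(4-\rho_{j+1})$, and these iterates tend to $\bar\rho=2-\sqrt3$. Since all $\rho_j<1/2$, dominated convergence in (3.1) gives

$$\lim_{n\to\infty}|T(2ix)|^2=\frac{(1+\bar\rho)^2S^2}{|1+\bar\rho e^{-2ix}|^2}=\frac{S^2}{1-\frac23\sin^2x}.$$

At $x=1.25$ this exceeds $1.442$. Fix $n$ with $|T(2.5i)|>1.2$.

For $\eta\Pi=3/4$ we have $1-6\kappa=-5/3$. Put $h=2.5/(2\pi l)$ and let the integer $l$ tend to infinity. Then $\rho_1\to1/2$, and

$$D(2\pi il+\lambda)\to1-\tfrac56e^{-\lambda}T(2.5i)$$

locally uniformly in $\lambda$. The limit has a zero with positive real part. By Hurwitz's theorem, so does $D$ for large $l$.

(3) Let $A$ contain all stabilizers. The actual deflection interpolates the data $y(\xi-s_i)+d_i$. Hence $y$ solves (3.10) with $\tilde\kappa=0$, plus a forcing term bounded by a constant times the parenthesis in the statement. By the proof of (1), this linear equation is directionally stable. Theorem 1 shows that, for $t>0$, the derivative of its fundamental solution is a constant plus an integrable function. Variation of constants gives the bound. □

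### *3.4 The role of the first clearance.*

Switching among stable linear systems can cause instability [9]. We show that the steering force can produce such switching when the first stabilizer is undergauge. The input used below alternates rapidly, and its purpose is to show that (3.6) needs the term $g_1$.

*Theorem 9.* Let $\mu=w=0$ and let $\eta\Pi>0$ be arbitrary. There exist an assembly with $s_i=i$ and $g_1>0$, a bounded piecewise constant $\Gamma$, a borehole $\bar y$, and $\varepsilon_0>0$ with the following property. There are boreholes $y$ with the same input and arbitrarily small $\Omega(0)$ for which $\sup_\xi\Omega(\xi)>\varepsilon_0$.

*Proof:*

*An unstable schedule.* Let *state* $j$ be (3.10) with $\tilde\kappa=\kappa$ and $A=\{j,\dots,n\}$. If $z(\xi-s)=0$ for $s\ge j$, the equation reduces to $z'=r_jz$, where

$$r_j=\frac{1+(1-6\kappa/j^2)\rho_1}j.$$

We have $r_n=1/n$, while $j/(2j+2)\le\rho_1<1/2$ for $j<n$. So there is $J\ge2$, independent of $n$, with $r_j\ge1.4/j$ for $J\le j<n$.

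Consider two schedules on $[0,n-2]$. On $[0,1]$, the first uses state $n$ and the second uses state $n-1$. Both use state $J$ on $[1,J]$, and state $j$ on $[j-1,j]$ for $J<j\le n-2$. Let $\mathcal P_1,\mathcal P_2$ be the corresponding linear maps from initial to final history. For a history $\varphi$, let $\mathcal L(\varphi)$ be the second solution minus the first, evaluated at $\xi=1$.

The difference of the two solutions vanishes for $\xi\le0$. On $[1,n-2]$, each active positive delay is at least $\xi$, so this difference obeys $z'=r_jz$. The same holds if it is continued over $[n-2,n-1]$ in state $n$ or $n-1$. Therefore

$$|\mathcal L(\mathcal P_2\varphi-\mathcal P_1\varphi)|\ge\big(e^{r_{n-1}}-e^{r_n}\big)\exp\Big(\sum_{j=J+1}^{n-2}r_j\Big)|\mathcal L(\varphi)|\ge\frac{0.4}n\Big(\frac{n-1}{J+1}\Big)^{1.4}|\mathcal L(\varphi)|.$$

Fix $n$ so large that the last factor multiplying $|\mathcal L(\varphi)|$ is at least $4$. For every history, one of the two schedules then at least doubles $|\mathcal L|$.

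Start from a $C^1$ history that vanishes on $[-n,-1]$ and equals $1$ at $0$. It has $\mathcal L=e^{r_{n-1}}-e^{r_n}\ne0$. Choosing a doubling schedule repeatedly gives an infinite schedule $j(\xi)$ and a solution $z$ along which $|\mathcal L|$ is unbounded. The functional $\mathcal L$ is bounded and vanishes on affine histories. Hence $\operatorname{osc}_{[\xi-n,\xi]}z'$ is unbounded.

*Realizing the states.* In state $j$, with zero data, a unit force at $\Lambda\in(0,1)$ produces a reaction at each knot $i$ with $j\le i<n$. By reciprocity, this reaction is $-u_A[\varphi_i,0](\Lambda)$, where $\varphi_i$ is $1$ at $i$ and $0$ at the other knots.

This is a nonzero polynomial in $\Lambda$. For $i=j$ that is clear. For $i=t_p>j$, (3.1) gives $\sigma_p<0$ and $\sigma_1=\pm\rho_1\cdots\rho_{p-1}\sigma_p\ne0$. The response $-u'(0)-\kappa u'''(0)$ to the unit force is also a polynomial in $\Lambda$, and it tends to $\kappa>0$ as $\Lambda\to0$. Fix $\Lambda$ away from the zeros of all these polynomials.

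Take a straight hole and ignore saturation for now. Start with $\Gamma_n=1$ in state $n$. For $j=n-1,\dots,J$, proceed as follows.

- Choose $g_j$ larger than $|u(j)|$ for all deflections already constructed.
- Put each stabilizer $j,\dots,n-1$ on the wall dictated by the sign of its unit-force reaction in state $j$.
- Choose $\Gamma_j$ so large that these reactions keep their signs and $y'\ne0$.

Finally, choose $g_1,\dots,g_{J-1}$ larger than the moduli of all these deflections.

The forces $\pm\Gamma_j$ now produce state $j$ with strict contact inequalities, and they give opposite nonzero values of $y'$. By continuity, there is $\varepsilon>0$ such that the states and signs persist, with $|y'|$ bounded away from zero, for all histories of modulus at most $2\varepsilon$. Scale the clearances, the forces and $\varepsilon$ by a common small factor, so that the tilt is never saturated.

*The reference borehole.* Start from $\bar y=0$. At depth $\xi$ apply $\pm\Gamma_{j(\xi)}$, with the sign that drives $\bar y$ back and forth between $-\varepsilon$ and $\varepsilon$. This defines a bounded piecewise constant function $\Gamma(\xi)$, which we now keep fixed.

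Let $y$ have the initial history of $\tau z$, where $\tau>0$ is arbitrarily small. Suppose that $\Omega\le\varepsilon_0:=\varepsilon/n$ for all $\xi$. On each window, $y-\bar y$ is then within $\varepsilon$ of an affine function, so $y$ and $\bar y$ have the same contact pattern. Hence $y-\bar y=\tau z$ for all $\xi$. This contradicts the unbounded oscillation of $z'$. □

### *3.5 Generalization to three dimensions.*

In space, $y$, $u$, $d_i$ and $f_i$ are complex, and the clearances are discs $|d_i|\le g_i$. Frictionless contact at an undergauge stabilizer means $f_i=-k_id_i$, where $k_i\ge0$ and $k_i=0$ if $|d_i|<g_i$. With bit walk angle $\varpi$ and radial tilt saturation, the bit law is

$$y'=-u'(0)-\tilde\kappa e^{i\varpi}u'''(0),$$

where $\tilde\kappa\in[0,\kappa]$ depends on $|u'''(0)|$.

*Theorem 10.* Let $\mu=w=\Gamma=g_1=0$ and $\eta\Pi\cos\varpi\ge1$. For any positions and any clearances $g_2,\dots,g_{n-1}$, no helix $y=Re^{i\omega\xi}$ with $R\ne0$ and real $\omega\ne0$ is a borehole.

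*Proof:*

Suppose that such a helix is a borehole, and fix $\xi$. The deflection is that of a beam whose undergauge stabilizers are replaced by real springs $k_i$.

Remove spring $i$. Let $d$ be the resulting offset at $s_i$, and let $\beta>0$ be the compliance there. A rigid support would exert the force $-d/\beta$. The spring exerts the fraction $k_i\beta/(1+k_i\beta)$ of that force. So the deflection is a convex combination of those obtained by removing the spring and by making it rigid.

Repeating this for each spring expresses $u$ as a convex combination of the splines $u_A[y(\xi-\cdot),0]$, all with $h_1=1$. The bit law becomes

$$1-a_1(i\omega)=(1-6\tilde\kappa e^{i\varpi})\hat X,$$

where $\hat X$ is a convex combination of the values $X_1(i\omega)$. Theorem 7 gives $|\hat X|<|1-a_1(i\omega)|$. The hypothesis gives $3\tilde\kappa\le\cos\varpi$, and hence $|1-6\tilde\kappa e^{i\varpi}|\le1$. This is a contradiction. □

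## 4. CONCLUSIONS

Uniqueness of the contact forces at each depth does not make the borehole stable, even when every contact state is linearly stable. In the planar model with a moment-free bit, three conditions do: $\eta\Pi\ge1$, a full-gauge first stabilizer, and the spacing in Assumption 1. The borehole then forgets its initial shape exponentially fast. The rate is bounded below in terms of $L$ alone, independently of the number of stabilizers, the other clearances and the steering input. The same weight-on-bit condition gives linear stability for every layout.

The criterion is sufficient, and a particular assembly may be stable at a much lower weight on bit. The best universal constant for linear stability has only been located between $3/4$ and $1$. We have not proved global convergence in three dimensions, or under constant steering with an undergauge first stabilizer. Variable bending stiffness and large angular steering resistance also remain open.
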